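# The exact price of linearity in structured density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every connected graph, how many samples a linear estimator (such as a kernel, histogram or series estimator) needs to learn a positive Lipschitz density that is Markov to the graph. Let $d$ be the number of vertices, $r$ the largest clique size, and $\nu$ the largest number of pairwise disjoint $r$-cliques. If the score $\nabla\log p$ is bounded by $\Lambda$, the sample size needed for $L^1$ error $\varepsilon$ is, up to constants,
$$\varepsilon^{-(2+r)}\,\min\{\Lambda,1/\varepsilon\}^{d-r}\,\log^{\nu-1}\!\Big(2+\frac1{\Lambda\varepsilon}\Big).$$
Unrestricted estimators need only $\varepsilon^{-(2+r)}$ samples, for every $\Lambda$. For fixed $\Lambda$, a cosine series therefore attains the dimension-independent rate up to logarithms, and it can do so without knowing the graph. With no bound on the score, the linear minimax rate is $n^{-1/(2+d)}$, even for Markov chains. Choosing the best of polynomially many kernels does not remove this curse of dimensionality.

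## 1 Introduction

Neural networks learn densities in dimensions where classical nonparametric methods are expected to fail. Vandermeulen, Tai and Aragam (2024a) proposed conditional independence as an explanation. They considered positive Lipschitz densities that are Markov to a graph with largest clique size $r$. A product of ReLU networks trained with the $L^2$ loss converges to any such density at rate $\widetilde O(n^{-1/(4+r)})$. An intractable estimator reaches $\widetilde O(n^{-1/(2+r)})$, and this exponent is optimal.

For such rates to explain the success of neural networks, classical methods must be unable to match them. The usual benchmark $n^{-1/(2+d)}$ does not decide this, because it concerns all Lipschitz densities. The relevant benchmark is the risk of the best linear estimator on the Markov class itself.

In this work we compute that benchmark up to constants. Under the hypotheses above, a closed-form linear estimator converges at rate $\widetilde O(n^{-1/(2+r)})$, so neither a network nor the graph is needed. The situation reverses when the guarantee must hold uniformly over positive densities with a given Lipschitz constant. Products of networks then retain the rate $n^{-1/(2+r)}$, while the Markov property does not improve the rate of linear estimators at all. One formula covers both regimes and everything between them.

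## 2 Background and Related Work

We first review the known rates for Markov random fields (MRFs), and then the two lines of work from which our methods come.

### 2.1 Density Estimation on Markov Random Fields

A density $p$ on $[0,1]^d$ is *Markov* to a graph $G$ on $[d]$ if separation in $G$ implies conditional independence. For continuous positive $p$, the Hammersley–Clifford theorem says that this is equivalent to $p$ being a product of positive functions of the cliques of $G$ (Lauritzen, 1996).

Rates without positivity were obtained by Vandermeulen et al. (2024b), and Wasserstein rates for directed models by Bartl and Eckstein (2025). Bos and Schmidt-Hieber (2024) analyze neural estimators for products of smooth low-dimensional factors. Kwon et al. (2025) and Fan et al. (2025) reach the clique rate for such products, up to logarithms, using diffusion models. These estimators are all nonlinear. We know of no earlier determination of the linear minimax rate for MRFs.

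### 2.2 Linear Estimators

Given i.i.d. samples $X_1,\dots,X_n$, an estimator is *linear* if
$$\hat p(x)=\frac1n\sum_{i=1}^nK(x,X_i)$$
for some $K\in L^1([0,1]^{2d})$. The kernel may depend on $n$, on the graph and on all parameters of the class. Examples include histograms, series estimators, kernel estimators with location-dependent bandwidths, and ridge-penalized $L^2$ fits over fixed features.

Linear density estimators can be suboptimal on Besov classes (Donoho et al., 1996). In regression, separations between deep networks and linear or wavelet estimators appear in Schmidt-Hieber (2020), Hayakawa and Suzuki (2020), and Suzuki and Nitanda (2021). We borrow from this literature the principle that the bias of a linear estimator is controlled on the whole convex hull of the class. We also use the idea, found in Barron (1993), of defeating linear methods with many orthogonal sinusoids.

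### 2.3 Mixed Smoothness

Functions with bounded mixed derivatives are well approximated by frequencies in a hyperbolic cross (Dũng et al., 2018). The resulting statistical rates depend on dimension only through logarithms and constants (Lin, 2000). Mixed smoothness is usually assumed, whereas we derive it from the Markov property. A precedent in another field is the mixed regularity of electronic wave functions (Yserentant, 2004).

## 3 From Conditional Independence to Smoothness

This section gives the intuition behind the results. If $p$ is smooth and $u,v$ are not adjacent, then $\partial_u\partial_v\log p=0$. Equivalently,
$$\partial_u\partial_vp=(\partial_up)(\partial_v\log p).$$
Bounds on the first derivatives of $p$ and $\log p$ thus control a second derivative. Variables in one clique can oscillate together at frequency $k$ with amplitude $1/k$, but each further oscillating clique reduces the amplitude again.

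For example, $\nu$ disjoint $r$-cliques with frequencies $k_1,\dots,k_\nu$ give amplitude $1/(k_1\cdots k_\nu)$. About $\varepsilon^{-r}\log^{\nu-1}(1/\varepsilon)$ such modes have amplitude above $\varepsilon$, and a linear estimator must pay variance for each.

This reduction begins only at frequency $\Lambda$. Where $p$ has height $1/\Lambda$, all $d$ variables can oscillate at frequency $\Lambda$ without violating the Lipschitz condition. A spanning tree lets us confine those oscillations to the low-density region while preserving the Markov property. This produces the factor $\Lambda^{d-r}$.

## 4 MRF-Based Density Estimation with Linear Estimators

Let $G$ be a connected graph on $d\ge2$ vertices, with $r$ and $\nu$ as in the abstract. Let $\mathcal P(G,L,\Lambda)$ be the set of positive densities on $[0,1]^d$ that are Markov to $G$, are $L$-Lipschitz, and have a $\Lambda$-Lipschitz logarithm. Taking $\Lambda=\infty$ removes the last condition.

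By compactness, each density covered by Vandermeulen et al. (2024a) lies in such a class with $\Lambda=L/\min p<\infty$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $d$ and $L$. All proofs are in the appendices.

### 4.1 A structured cosine series

Let $\mathcal C$ be the set of nonempty cliques of $G$. For $j\in\mathbb N_0^d$ put $|j|=\sum_vj_v$ and
$$w(j)=\frac{|j|}{2r}+\frac12\min_{\mathcal B}\sum_{B\in\mathcal B}\max_{v\in B}j_v,$$
where $\mathcal B$ ranges over partitions of $[d]$ into members of $\mathcal C$. The *level* of $k\in\mathbb Z^d$ is the vector $j$ with $j_v=0$ if $k_v=0$, and $2^{j_v-1}\le|k_v|<2^{j_v}$ otherwise.

Let $\mathcal V_J$ be the span of the functions $\prod_v\cos(\pi k_vx_v)$ whose level satisfies $w(j)\le J$. Divide $[0,1]^d$ into $b^d$ equal cubes, and let $\mathcal V_{b,J}$ consist of a rescaled copy of $\mathcal V_J$ on each. With an orthonormal basis $(\varphi_l)$ of $\mathcal V_{b,J}$, define
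$$\hat p_{b,J}=\arg\min_{f\in\mathcal V_{b,J}}\Big(\|f\|_2^2-\frac2n\sum_if(X_i)\Big)=\sum_l\Big(\frac1n\sum_i\varphi_l(X_i)\Big)\varphi_l .$$
This is the loss used by Vandermeulen et al. (2024a), minimized over a linear space.

### 4.2 Main results

Let $n_{\rm lin}(\varepsilon)$ be the least $n$ for which some linear estimator satisfies $\mathbb E\|\hat p-p\|_1\le\varepsilon$ for all $p\in\mathcal P(G,L,\Lambda)$.

**Theorem 4.1.** *There are $L_0=L_0(d)$ and $\varepsilon_0=\varepsilon_0(d)>0$ such that, for all $L\ge L_0$, $\Lambda\in[L_0,\infty]$ and $\varepsilon\le\varepsilon_0$,*
$$n_{\rm lin}(\varepsilon)\asymp\varepsilon^{-(2+r)}\,\min\{\Lambda,1/\varepsilon\}^{d-r}\,\log^{\nu-1}\!\Big(2+\frac1{\Lambda\varepsilon}\Big).$$
*The upper bound is attained by $\hat p_{b,J}$ and also holds for $L^2$ error.*

In particular, the linear minimax risk has order
$$\Big(\frac{\log^{\nu-1}n}{n}\Big)^{1/(2+r)}\ \text{ for fixed }\Lambda<\infty,\qquad n^{-1/(2+d)}\ \text{ for }\Lambda=\infty .$$
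For large $n$, the second lower bound uses only densities with $p\ge1/n$. Some threshold on $L$ is necessary, since $L\le1/(2\sqrt d)$ forces $p\ge1/2$.

The curse is not caused by having to use one bandwidth for every density. It persists when the kernel is chosen from a large family with full knowledge of $p$.

**Theorem 4.2.** *Let $L\ge L_0$ and $2\le M\le e^n$. For any linear estimators $\hat p_1,\dots,\hat p_M$ there is $p\in\mathcal P(G,L,\infty)$ with*
$$\min_{i\le M}\mathbb E\|\hat p_i-p\|_1\gtrsim(n\log^dM)^{-1/(1+d)}.$$

### 4.3 Consequences of the main results

**Images.** Consider the $t$-th power of the $m\times m$ grid with diagonals, where $t<m$. Its largest cliques are the $(t+1)\times(t+1)$ blocks. Each contains exactly one pixel with both coordinates divisible by $t+1$, so tiling is optimal and $\nu=\lfloor m/(t+1)\rfloor^2$.

For the CIFAR-10 model of Vandermeulen et al. (2024a), $m=32$ and $t=2$. Linear estimators then need order $\varepsilon^{-11}\log^{99}(1/\varepsilon)$ samples for fixed $\Lambda$, and order $\varepsilon^{-1026}$ for $\Lambda=\infty$.

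**Sequences.** The $t$-th power of a path, with $t<d$, has $r=t+1$ and $\nu=\lfloor d/(t+1)\rfloor$. Even for fixed $\Lambda$, the power of the logarithm grows linearly with the length of the sequence.

**Hierarchical models.** For a tree, $r=2$ and $\nu$ is the matching number. The logarithm disappears exactly for stars.

**Unknown graphs and latent variables.** The upper bound extends to mixtures, which need not satisfy any conditional independence.

**Corollary 4.3.** *Let $2\le r\le d$. There is a linear estimator depending only on $(d,r,n)$, computable in $O(n^2)$ operations for fixed $d$, with the following property. If $p$ is any mixture, finite or not, of densities from classes $\mathcal P(H,L,\Lambda)$, where $\Lambda<\infty$ and $H$ varies over graphs with cliques of size at most $r$, then for $n\geq2$*
$$\mathbb E\|\hat p-p\|_2\le C(d,L,\Lambda)\Big(\frac{\log^{\lfloor d/r\rfloor-1}n}{n}\Big)^{1/(2+r)}.$$

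An unobserved speaker or scene may therefore change both the potentials and the graph. The path powers above show that no linear estimator can improve this bound.

### 4.4 An optimal nonlinear estimator

The final result supplies the comparison. It removes the logarithms from the optimal rate of Vandermeulen et al. (2024a), and its constant does not depend on $\min p$. The proof is a standard minimum distance argument, as used for Ising models by Devroye et al. (2020).

**Theorem 4.4.** *For $L\ge L_0$ and $\Lambda\in[L_0,\infty]$, the minimax $L^1$ risk on $\mathcal P(G,L,\Lambda)$ over all estimators is $\asymp n^{-1/(2+r)}$. It is attained by a product of ReLU networks, one per maximal clique, each with two hidden layers, $O(n^{r/(2+r)})$ units and unrestricted weights.*

The last two factors in Theorem 4.1 are thus the exact price of linearity. For fixed $\Lambda$, linear estimators are rate-optimal if and only if every two largest cliques intersect.

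## 5 Conclusion

With a bounded score, nonlinear estimators improve on linear ones by a power of $\log n$ that is determined by a clique packing number. With an unbounded score, they reduce the effective dimension from $d$ to $r$. The uniform guarantee is therefore the one under which conditional independence gives networks a polynomial advantage.

Our results treat Lipschitz smoothness and fixed $d$. Theorem 4.2 covers kernels chosen from knowledge of $p$ or from independent data, but not selection rules that reuse the averaged sample. We make no claim that the estimator of Theorem 4.4 can be trained efficiently.

## References

- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- D. Bartl and S. Eckstein. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270, 2025.
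- T. Bos and J. Schmidt-Hieber. A supervised deep learning method for nonparametric density estimation. *Electron. J. Stat.*, 2024.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.*, 2020.
- D. Donoho, I. Johnstone, G. Kerkyacharian and D. Picard. Density estimation by wavelet thresholding. *Ann. Statist.*, 1996.
- D. Dũng, V. Temlyakov and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.
- J. Fan, Y. Gu and X. Li. Optimal estimation of a factorizable density using diffusion models with ReLU neural networks. Preprint, 2025.
- S. Hayakawa and T. Suzuki. On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. *Neural Networks*, 2020.
- H. K. Kwon, D. Kim, I. Ohn and M. Chae. Nonparametric estimation of a factorizable density using diffusion models. arXiv:2501.01783, 2025.
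- S. Lauritzen. *Graphical Models*. Oxford, 1996.
- Y. Lin. Tensor product space ANOVA models. *Ann. Statist.*, 2000.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.
- T. Suzuki and A. Nitanda. Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. *NeurIPS*, 2021.
- R. A. Vandermeulen, W. M. Tai and B. Aragam. Dimension-independent rates for structured neural density estimation. arXiv:2411.15095, 2024a.
- R. A. Vandermeulen, W. M. Tai and B. Aragam. Breaking the curse of dimensionality in structured density estimation. arXiv:2410.07685, 2024b.
- H. Yserentant. On the regularity of the electronic Schrödinger equation in Hilbert spaces of mixed derivatives. *Numer. Math.*, 2004.

## A Notations and Preliminaries

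An $L$-Lipschitz density on $[0,1]^d$ takes the value $1$ somewhere, so it is bounded by $1+L\sqrt d$. For a kernel $K$ write $\mathsf Kf(x)=\int K(x,y)f(y)\,dy$. Since $\mathbb E_p\hat p=\mathsf Kp$, Jensen's inequality gives
$$\|\mathsf Kp-p\|_1\le\mathbb E_p\|\hat p-p\|_1.\tag{1}$$

The next lemma replaces the usual variance calculation, as our kernels need not be square integrable.

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. with positive density $q$, and let $\phi\in L^1(q)$. Suppose $\int\gamma=0$, $|\gamma|\le Aq$ and $\int\gamma^2/q\le A^2/n$. Then for every $c\in\mathbb R$,*
$$\Big|\int\phi\gamma\Big|\le20A\;\mathbb E\Big|\frac1n\sum_i\phi(Y_i)-c\Big|.$$

*Proof.* By scaling, take $A=1$. Let $R$ denote the expectation on the right. Put $\phi_i=\phi(Y_i)-\mathbb E\phi(Y_i)$ and $g_i=\gamma(Y_i)/q(Y_i)$, so that $\int\phi\gamma=\mathbb E\phi_ig_i$.

Since $|\mathbb E\phi(Y_1)-c|\le R$, we have $\mathbb E|\sum_i\phi_i|\le2nR$. Khintchine's inequality and symmetrization give
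$$\mathbb E\Big(\sum_i\phi_i^2\Big)^{1/2}\le2\sqrt2\,\mathbb E\Big|\sum_i\phi_i\Big|\le4\sqrt2\,nR.$$
The event $E_i=\{\sum_{l\ne i}g_l^2\le2\}$ is independent of $Y_i$ and has probability at least $1/2$ by Markov's inequality. If any $E_i$ occurs, then $\sum_lg_l^2\le3$. By Cauchy–Schwarz,
$$\frac n2\Big|\int\phi\gamma\Big|\le\mathbb E\sum_i|\phi_ig_i|\mathbf 1_{E_i}\le\sqrt3\,\mathbb E\Big(\sum_i\phi_i^2\Big)^{1/2}.$$
The claim follows because $8\sqrt6<20$. ∎

## B Proof of the Upper Bounds

The two lemmas here hold for any family $\mathcal C$ of nonempty subsets of $[d]$ that contains the singletons and is closed under nonempty subsets. Its largest members have size $r\ge2$, and $\nu$ is the largest number of pairwise disjoint members of that size.

**Lemma B.1.** *$\dim\mathcal V_J\lesssim2^{rJ}(J+1)^{\nu-1}$.*

*Proof.* At most $2^{|j|}$ cosines have level $j$. Fix a partition $\mathcal B$ and consider the levels for which it attains the minimum in $w(j)$. Put
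$$D=\sum_{B\in\mathcal B}\Big(r\max_{v\in B}j_v-\sum_{v\in B}j_v\Big).$$
Each summand is a nonnegative integer, and $rw(j)=|j|+D/2$.

We count the levels with given $D$ and $|j|=s$. In a block of size less than $r$, each entry is at most $D$. In a block of size $r$, each gap between an entry and the block maximum is at most $D$. These entries and gaps can be chosen in at most $(D+1)^d$ ways. The maxima of the blocks of size $r$ then have a prescribed sum, leaving at most $(s+1)^{\nu-1}$ choices. The contribution of $\mathcal B$ is therefore at most
$$\sum_{D\ge0}(D+1)^d\sum_{0\le s\le rJ-D/2}2^s(s+1)^{\nu-1}\lesssim2^{rJ}(J+1)^{\nu-1}.$$
Now sum over the finitely many partitions. ∎

**Lemma B.2.** *Let $f$ on $[0,1]^d$ be a product of positive functions of $x_C$, $C\in\mathcal C$. Suppose $f$ is $\eta$-Lipschitz and $\log f$ is $\Lambda$-Lipschitz. Then its $L^2$ distance from $\mathcal V_J$ is at most $C(d,\Lambda)\,\eta\,2^{-J}$.*

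*Proof.* In this proof constants depend on $d$ and $\Lambda$. By homogeneity we may assume $f(0)=1$, and we take $\eta$ to be the best Lipschitz constant. Then $f\asymp1$ and $\eta\lesssim1$.

**Factorization.** Let $x^T$ be $x$ with the coordinates outside $T$ set to zero, and put
$$\psi_C(x)=\prod_{T\subseteq C}f(x^T)^{(-1)^{|C\setminus T|}}.$$
If $C\notin\mathcal C$ is nonempty, every factor of $f$ ignores some coordinate of $C$ and cancels, so $\psi_C=1$. Möbius inversion gives $f=\prod_{C\in\mathcal C}\psi_C$. Each $\psi_C$ depends only on $x_C$, is $O(1)$, and is $O(\eta)$-Lipschitz.

Extend all functions evenly in each coordinate to the torus $(\mathbb R/2\mathbb Z)^d$ with its uniform probability measure. This preserves the properties just listed. Write $\hat f(k)$ for the coefficient of $e^{i\pi k\cdot x}$.

**Differences.** Fix a level $j\ne0$ with support $S$. Let $\Delta_v$ be the forward difference in coordinate $v$ with step $2^{-j_v}$, and let $\Delta_j^B=\prod_{v\in B}\Delta_v$. If $k$ has level $j$ and $v\in S$, then $|e^{i\pi k_v2^{-j_v}}-1|\ge1$. Hence
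$$\sum_{k\text{ of level }j}|\hat f(k)|^2\le\|\Delta_j^Sf\|_2^2.$$
It suffices to prove, for each nonempty $S$, that
$$\sum_{j:\ \operatorname{supp}j=S}4^{w(j)}\|\Delta_j^Sf\|_2^2\lesssim\eta^2.\tag{2}$$
Indeed, the frequencies with $w(j)>J$ then carry squared norm $O(\eta^24^{-J})$. By evenness, the sum of the remaining Fourier terms lies in $\mathcal V_J$.

The product rule for differences writes $\Delta_j^Sf$ as a sum of $O(1)$ terms. There is one term for each assignment of every $v\in S$ to a set $C\in\mathcal C$ containing it. If $B_C\subseteq C$ is the set of vertices assigned to $C$, the term is a product of translates of the functions $\Delta_j^{B_C}\psi_C$.

When $|B_C|=r$ we have $B_C=C$. These factors depend on disjoint sets of variables, so their $L^2$ norms multiply. We bound the other factors in supremum norm, using the Lipschitz condition in the direction with the smallest step. The norm of the term is then $\lesssim\prod_{C:B_C\ne\emptyset}a_C(j)$, where
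$$a_C(j)=\begin{cases}\|\Delta_j^C\psi_C\|_2,&|B_C|=r,\\ \eta\,2^{-\max_{v\in B_C}j_v},&0<|B_C|<r.\end{cases}$$

Put $w_B(j)=\frac12\max_{v\in B}j_v+\frac1{2r}\sum_{v\in B}j_v$. The nonempty sets $B_C$, together with the singletons outside $S$, partition $[d]$. Thus $w(j)\le\sum_{C:B_C\neq\emptyset}w_{B_C}(j)$. The contribution of this term to (2) is therefore at most a constant times the product of the sums
$$\Sigma_C=\sum_{j\in\{1,2,\dots\}^{B_C}}4^{w_{B_C}(j)}a_C(j)^2,\qquad B_C\ne\emptyset.$$
There is at least one such sum and $\eta\lesssim1$, so it remains to show that $\Sigma_C\lesssim\eta^2$.

**Case $|B_C|<r$.** Here $w_{B_C}(j)\le(1-\frac1{2r})\max_vj_v$. Hence $\Sigma_C\le\eta^2\sum_j2^{-\max_vj_v/r}\lesssim\eta^2$.

**Case $|B_C|=r$.** For $u,v\in C$ let $\alpha_{uv}=\frac1{2r}+\frac12\mathbf 1_{u=v}$. Then $0<\alpha_{uv}\le3/4$, $\sum_v\alpha_{uv}=1$, and
$$4^{w_C(j)}\le\sum_{u\in C}\prod_{v\in C}4^{\alpha_{uv}j_v}.$$
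For $0<\alpha<1$ and $m\in\mathbb Z$, splitting the sum at $2^l=|m|$ gives
$$\sum_{l\ge1}4^{\alpha l}|e^{i\pi m2^{-l}}-1|^2\lesssim\sum_{l\ge1}4^{\alpha l}\min\{1,m^24^{-l}\}\lesssim_\alpha|m|^{2\alpha}.$$
By Parseval's identity,
$$\Sigma_C\lesssim\sum_k|\hat\psi_C(k)|^2\sum_{u\in C}\prod_{v\in C}|k_v|^{2\alpha_{uv}}\lesssim\sum_k\|k\|_2^2\,|\hat\psi_C(k)|^2\lesssim\|\nabla\psi_C\|_2^2\lesssim\eta^2.$$
This proves (2). ∎

*Proof of the upper bound in Theorem 4.1.* The integrated variance of $\hat p_{b,J}$ is at most $\|p\|_\infty\dim\mathcal V_{b,J}/n$.

Suppose $b\ge\Lambda$. On each small cube, rescaled to $[0,1]^d$, the function $p$ is $(L/b)$-Lipschitz and $\log p$ is $1$-Lipschitz. Applying Lemma B.2 on each cube, and then Lemma B.1, gives
$$\mathbb E\|\hat p_{b,J}-p\|_2^2\lesssim(b2^J)^{-2}+\frac{b^d2^{rJ}(J+1)^{\nu-1}}n.\tag{3}$$
For $J=0$ the estimator is a histogram, and (3) holds for every $b$ by Lipschitz continuity.

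If $\Lambda\le1/\varepsilon$, take $b=\lceil\Lambda\rceil$ and the least $J$ with $b2^J\ge C_1/\varepsilon$, where $C_1$ is a large constant. Otherwise take $J=0$ and $b=\lceil C_1/\varepsilon\rceil$. In both cases the risk is at most $\varepsilon$ once $n$ exceeds a constant multiple of the stated expression. ∎

*Proof of Corollary 4.3.* Let $\mathcal C$ consist of all nonempty sets of size at most $r$, so that $\nu=\lfloor d/r\rfloor$. Take $b=1$. By Lemma B.2, each mixture component is within $C(d,L,\Lambda)2^{-J}$ of $\mathcal V_J$. By Minkowski's inequality, so is the mixture, which is also bounded by $1+L\sqrt d$.

Thus (3) holds with a constant depending on $\Lambda$. Choose $2^J\asymp(n/\log^{\nu-1}n)^{1/(2+r)}$. The estimator consists of $\dim\mathcal V_J=O(n)$ sample averages. ∎

## C Proof of the Lower Bound in Theorem 4.1

Root a spanning tree of $G$ at vertex $1$, and write $\mathrm{pa}(v)$ for the parent of $v$. Define two continuous piecewise linear functions on $[0,1]$:

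- $g$ equals $1$ on $[0,\frac14]$, equals $0$ on $[\frac12,1]$, and is linear in between;
- $h$ equals $0$ on $[0,\frac12]$, equals $1$ on $[\frac34,1]$, and is linear in between.

For an integer $b\ge1$ set
$$f_0(x)=\max\{b^{-1},g(x_1)\}\prod_{v\ne1}\max\{b^{-1},g(x_v),h(x_{\mathrm{pa}(v)})\}.$$
Then
$$f_0=1\text{ on }[0,\tfrac14]^d,\qquad f_0=b^{-1}\text{ on }[\tfrac34,1]^d,\qquad f_0\le b^{-1}\text{ outside }[0,\tfrac12)^d.\tag{4}$$
For the last claim, take a vertex closest to the root among those with $x_v\ge\frac12$. Its factor equals $b^{-1}$, and all factors are at most $1$.

**Lemma C.1.** *Let $\mathcal B$ be a partition of $[d]$ into cliques. For $B\in\mathcal B$, let $\xi_B:[0,1]^B\to[-1,1]$ be $8\pi db$-Lipschitz and vanish outside $[\frac34,1]^B$. Put*
$$f=f_0\prod_{B\in\mathcal B}(1+\xi_B/2),\qquad Z=\int f.$$
*Then $4^{-d}\le Z\le2^d$, $f/Z\ge(4b)^{-d}$, and $f/Z\in\mathcal P(G,L_0,L_0b)$ for some $L_0=L_0(d)\ge2$.*

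*Proof.* We have $f=1$ on $[0,\frac14]^d$ and $(2b)^{-d}\le f\le2^d$, which gives the first two claims. Every factor is a function of a clique, so $f/Z$ is Markov.

Each factor of $f_0$ is $4$-Lipschitz with values in $[b^{-1},1]$. Hence $\|\nabla f_0\|\le4d$ and $\|\nabla\log f_0\|\le4db$ almost everywhere. Since $1+\xi_B/2\ge1/2$, it follows that $\log f$ is $O_d(b)$-Lipschitz. By (4), $f_0\|\nabla\xi_B\|\le8\pi d$ almost everywhere, so $f$ is $O_d(1)$-Lipschitz. ∎

For integers $m\ge1$ let $s_m(t)=\sin(8\pi mt)\mathbf 1_{t\ge3/4}$. This function is $8\pi m$-Lipschitz and has integral zero. The $s_m$ are orthogonal in $L^2[0,1]$, with squared norm $1/8$.

*Proof of the lower bound.* Suppose a kernel $K$ has risk at most $\varepsilon$ on $\mathcal P(G,L,\Lambda)$. Put $c_0=32^{-d}/2$, assume $\varepsilon\le c_0$, and set
$$b=\lfloor\min\{\Lambda/L_0,\,c_0/\varepsilon\}\rfloor,\qquad J=\lfloor\log_2(c_0/(b\varepsilon))\rfloor.$$
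Then $b\asymp\min\{\Lambda,1/\varepsilon\}$, $2^J\asymp1/(b\varepsilon)$, and $J+1\asymp\log(2+1/(\Lambda\varepsilon))$.

**The frequencies.** Let $\mathcal B$ consist of disjoint $r$-cliques $C_1,\dots,C_\nu$ and singletons. Let $\mathcal F$ be the set of integer vectors $k$ such that

- $1\le k_v\le b$ on the singletons, and
- for some integers $j_1,\dots,j_\nu\ge0$ with sum $J$, we have $2^{j_i-1}b<k_v\le2^{j_i}b$ for all $i$ and $v\in C_i$.

Different tuples $(j_i)$ give disjoint sets of vectors, so
$$N:=|\mathcal F|\ge\binom{J+\nu-1}{\nu-1}2^{-d}b^d2^{rJ}.\tag{5}$$
For $k\in\mathcal F$ put $e_k(x)=\prod_vs_{k_v}(x_v)$.

**Bias.** Fix $k\in\mathcal F$. Let $\xi_{C_i}=2^{-j_i}\prod_{v\in C_i}s_{k_v}(x_v)$, and let $\xi_{\{v\}}=s_{k_v}(x_v)$ on the singletons. For each $\sigma\in\{\pm1\}^{\mathcal B}$, Lemma C.1 applies to $f_\sigma=f_0\prod_B(1+\sigma_B\xi_B/2)$. By (1) and linearity, $\|\mathsf Kf_\sigma-f_\sigma\|_1\le2^d\varepsilon$.

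Averaging over uniform signs and using (4),
$$\mathbb E_\sigma\Big[f_\sigma\prod_B\sigma_B\Big]=2^{-|\mathcal B|}\,b^{-1}2^{-J}e_k.$$
Therefore $\|\mathsf Ke_k-e_k\|_1\le4^db2^J\varepsilon\le8^{-d}/2$. Since $|e_k|\le1$ and $\|e_k\|_2^2=8^{-d}$,
$$\langle\mathsf Ke_k,e_k\rangle\ge8^{-d}/2.\tag{6}$$

**Noise.** Put $\gamma_x(y)=N^{-1}\sum_{k\in\mathcal F}e_k(x)e_k(y)$. Then $\int\gamma_x=0$ and $|\gamma_x|\le1$, and orthogonality gives $\|\gamma_x\|_2^2\le1/N$.

The uniform density belongs to the class. Apply Lemma A.1 with $q=1$, $\phi=K(x,\cdot)$, $c=1$ and $A=\max\{1,\sqrt{n/N}\}$, and integrate over $x$. With (6), this gives
$$8^{-d}/2\le\iint K(x,y)\gamma_x(y)\,dy\,dx\le20\varepsilon\max\{1,\sqrt{n/N}\}.$$
For $\varepsilon<8^{-d}/40$ we conclude that $n\gtrsim N/\varepsilon^2$. Substituting (5) proves the bound.

Every density used is at least $(4b)^{-d}\gtrsim\varepsilon^d$. This exceeds $1/n$ when $\varepsilon\asymp n^{-1/(2+d)}$ and $n$ is large, as claimed after the theorem. ∎

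## D Proof of Theorem 4.2

We use $f_0$ from Appendix C, with $b$ chosen at the end. Here $C$ denotes constants depending only on $d$.

**The densities.** For $\sigma\in\{\pm1\}^{d\times b}$, let $\xi_v$ equal $\sigma_{v,l}s_b$ on the $l$-th period of $s_b$ in $[\frac34,1]$, and zero elsewhere. Put
$$p_\sigma=Z^{-1}f_0\prod_v\big(1+\xi_v(x_v)/2\big),\qquad u_\sigma=\prod_v\xi_v(x_v).$$
Each $\xi_v$ has integral zero, and $f_0$ is constant in $x_v$ on $[\frac34,1]$. The normalizer is therefore $Z=\int f_0\in[4^{-d},1]$ for every $\sigma$. By Lemma C.1, $p_\sigma\in\mathcal P(G,L,\infty)$, and (4) gives
$$\langle p_\sigma,u_\sigma\rangle=16^{-d}/(bZ)\ge16^{-d}/b.$$

Let $\varepsilon=\max_\sigma\min_i\mathbb E_{p_\sigma}\|\hat p_i-p_\sigma\|_1$. Some estimator, with kernel $K$, has risk at most $\varepsilon$ on a set $U$ containing at least a $1/M$ fraction of the sign arrays. Write $\mathbb E_U$ for the average over $U$, and fix $q=p_\tau$ with $\tau\in U$. We have $|p_\sigma-q|\le3^dq$. The two densities agree on $[0,\frac34)^d$, and $q\le C/b$ elsewhere.

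**Averages over $U$ are small.** For every $a:U\to[-1,1]$,
$$\|\mathbb E_U[a(\sigma)u_\sigma]\|_2\le\rho:=C(\log M/b)^{d/2}.\tag{7}$$
To see this, take $\|\varphi\|_2=1$. Then $P(\sigma)=\langle\varphi,u_\sigma\rangle$ is a polynomial of degree $d$ in the signs, with one distinct monomial for each of $b^d$ disjoint cells. Cauchy–Schwarz on each cell gives $\mathbb EP^2\le b^{-d}$ under uniform signs.

Hypercontractivity states that $\|P\|_s\le(s-1)^{d/2}\|P\|_2$ for $s\ge2$ (O'Donnell, 2014, Theorem 9.21). Also $\mathbb E_U|P|\le M^{1/s}\|P\|_s$. Taking $s=2+\log M$ proves (7).

**Bias and noise.** Define
$$\gamma_x(y)=\mathbb E_U\big[u_\sigma(x)(p_\sigma(y)-q(y))\big],\qquad V(x)=\int\gamma_x^2/q.$$
Then $\int\gamma_x=0$ and $|\gamma_x|\le3^dq$. By (7), $\int\gamma_x(y)^2dx\le9^d\rho^2q(y)^2$, and the left side vanishes for $y\in[0,\frac34)^d$. Hence $\int V\le C\rho^2/b$. For $t>0$, the complement of $\Omega=\{x:V(x)\le t\rho^2/b\}$ thus has measure at most $C/t$.

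By (1),
$$I:=\int_\Omega\int K(x,y)\gamma_x(y)\,dy\,dx\ge\mathbb E_U\langle p_\sigma-q,u_\sigma\mathbf 1_\Omega\rangle-2\varepsilon.$$
Removing $\mathbf 1_\Omega$ changes the inner product by at most $C/(bt)$. Since $u_\sigma$ is supported where $q\le C/b$, (7) gives $|\langle q,\mathbb E_Uu_\sigma\rangle|\le C\rho/b$. On the other hand, Lemma A.1 under $q$, integrated over $x\in\Omega$, bounds $I$ from above. Together these give
$$\frac{16^{-d}-C\rho-C/t}{b}-2\varepsilon\le I\le20\Big(3^d+\sqrt{tn\rho^2/b}\Big)\varepsilon.$$

Fix $t$ so that $C/t\le16^{-d}/4$, and take $b=\lceil C_1(n\log^dM)^{1/(1+d)}\rceil$. Since $\log M\le n$, we have $b\ge C_1\log M$. For a large enough constant $C_1$, both $C\rho\le16^{-d}/4$ and $n\rho^2/b\le1$. It follows that $\varepsilon\gtrsim1/b$. ∎

## E Proof of Theorem 4.4

Divide $[0,1]^d$ into $b^d$ equal cubes. Let $\mathcal H$ be the set of densities that are products, over maximal cliques $C$, of positive step functions of $x_C$ on this grid. Their logarithms lie in a linear space of dimension $m\le2^db^r$. The sets $\{f>f'\}$ with $f,f'\in\mathcal H$ are positivity sets of functions in that space, so they have VC dimension at most $m$.

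By the minimum distance theorem and the VC inequality (Devroye and Lugosi, 2001, Theorem 6.4 and Chapter 4), there is an estimator $\hat p\in\mathcal H$ such that, for every density $p$,
$$\mathbb E\|\hat p-p\|_1\le3\inf_{f\in\mathcal H}\|f-p\|_1+O\big(\sqrt{m/n}\big).$$

For $p\in\mathcal P(G,L,\infty)$, let $\tilde p(x)$ be the value of $p$ at the center of the cube containing $x$. Rounding acts on each coordinate separately, so $\tilde p$ inherits the clique factorization. Thus $\tilde p/\int\tilde p\in\mathcal H$, and its distance from $p$ is at most $2\|\tilde p-p\|_1\le L\sqrt d/b$. Taking $b=\lceil n^{1/(2+r)}\rceil$ gives the rate.

The indicator of a box $\prod_{v\in C}[a_v,a_v']$ is the bounded pointwise limit, as $t\to\infty$, of
$$\Big(1-t\sum_{v\in C}\big[(a_v-x_v)_++(x_v-a_v')_+\big]\Big)_+ .$$
Substituting this expression turns each factor of $\hat p$ into a ReLU network with two hidden layers and $O(b^r)$ units. By dominated convergence, a large enough $t$ changes $\hat p$ by at most $1/n$ in $L^1$.

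For the lower bound we use the reduction of Vandermeulen et al. (2024a). The class contains every $1$-Lipschitz density with values in $[\frac12,\frac32]$ that depends only on a fixed $r$-clique. The other coordinates carry no information. The classical lower bound for this $r$-dimensional problem, obtained from Assouad's lemma, has order $n^{-1/(2+r)}$ (see Devroye and Lugosi, 2001, Chapter 15, for the method). ∎
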